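# A provable gap between Bellman closedness and linear MDPs in offline learning: where low rank representation pays

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline reinforcement learning with $d$ linear features multiply the coverage of the optimal policy by a radius of order $\sqrt d$. We determine when this radius is necessary, for finitely many actions and bounded values, with no Euclidean constraint on the parameters. Linear MDPs do not need it. Models that are exactly Bellman closed for softmax and greedy policies do, up to logarithms. This holds with two actions, three stages, data of rank four, and an optimal policy with density ratio at most 16. At logarithmic horizons the radius remains necessary if whole trajectories are logged, or if closedness holds for all policies, but these two conditions together remove it. For $M$ tasks whose rank-$k$ value class is Bellman closed, the optimal radius in each hard setting is $\sqrt{Md}$ for separate learning and $\sqrt{k(M+d)}$ for joint learning, up to logarithmic and horizon factors and with unrestricted computation. The lower bounds assume at least $4d\log d$ samples per stage and that $d$ and $k$ exceed a universal constant.

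## 1 Introduction

Offline reinforcement learning (RL) must work with whatever data have been logged, so each feature that enters the error bound is costly. When several related tasks are available, one hopes to share this cost by learning a common low dimensional representation. Hu et al. [2021] developed this idea online. Shi and Wu [2022] carried it to the offline setting, with a bound whose statistical term is

$$\beta\sum_{h=1}^H\sqrt{\sum_{m=1}^M\Big\{\mathbb E_{\pi_m}\|\phi(s,a)\|_{\Sigma_{h,m}^{-1}}\Big\}^2}.\tag{1}$$

Their radius is $\beta=\tilde O(\sqrt{k(M+d)})$, against $\tilde O(\sqrt{Md})$ from single-task theory. This compares two upper bounds. It establishes a benefit only if a single task really has to pay $\sqrt d$.

Single-task theory rests on two models. The first is the linear MDP, for which Jin et al. [2021] analyzed pessimistic value iteration. The second assumes only that linear functions are closed under Bellman operators. Zanette et al. [2021] and Xie et al. [2021] obtained the radius $\sqrt d$ under this weaker assumption. The matching lower bound of Zanette et al. uses exponentially many actions, and the lower bound of Jin et al. has no dimension factor. For evaluating a given policy, the leading error term is dimension-free [Li and Jiang, 2026]. Golowich and Moitra [2024] showed that approximate closedness carries a square-root penalty, which vanishes when closedness is exact. To our knowledge, no statistical separation between the two exact models was known.

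We prove one, and its size is essentially the largest possible. For a single task with finitely many actions, the radius is as follows, up to logarithms and powers of $H$.

| Model | Independent transitions | Trajectories |
|---|---|---|
| Linear MDP | $1$ | $1$ |
| Closed for all policies | $\sqrt d$ | $1$ |
| Closed for softmax and greedy policies | $\sqrt d$ | $\sqrt d$ |

The entries $1$ are upper bounds, and the entries $\sqrt d$ are tight. The three lower bounds are our main contribution (Theorems 1 and 2). They use two actions and $n\ge4d\log d$ samples per stage. The horizon is three in the bottom left cell and logarithmic in the other two. They bound the values rather than the Euclidean norms of the parameters (Section 2.2).

The table also locates the benefit of representation learning in (1). In the easy cells, separate learning already has radius $\sqrt M$. In the hard cells it needs $\sqrt{Md}$, while the optimal joint radius is $\sqrt{k(M+d)}$ if the low rank class is closed (Theorems 4 and 5).

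Our first construction combines moment matching [Cai and Low, 2011], hidden state classes [Foster et al., 2022], and a class-resampling action in the spirit of Jia et al. [2024]. The second uses information percolation [Polyanskiy and Wu, 2020, Abbe and Boix-Adserà, 2020]. The upper bounds adapt known algorithms.

## 2 Background and formulation

### 2.1 Collection of Markov decision processes

We consider $M$ MDPs with horizon $H$, common state spaces, and a finite action set $\mathcal A$. Task $m$ has a known initial state, transition kernels $P_{h,m}$, and rewards in $[-1,1]$ with means $r_{h,m}$. Write $z=(s,a)$, $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$, and

$$\mathcal T^\pi_{h,m}Q=r_{h,m}+P_{h,m}[Q(\cdot,\pi)].$$

Let $V_m^\pi$ be the value of $\pi$ at the initial state, and let $\pi_m^\star$ be the optimal policy that breaks ties uniformly. We drop $m$ when $M=1$. The letters $c,C,d_0$ denote positive universal constants.

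**Assumption 1** (Data). *For each $(h,m)$ there is a set $\mathcal D_{h,m}$ of $n$ samples, and all samples are independent. We consider two cases.*

- *Transitions: a sample is $(z,r,s')$, with $z\sim\mu_h$ and $(r,s')$ generated at stage $h$ of task $m$.*
- *Trajectories: a sample is a full episode of a behavior policy in task $m$. Each task thus has $nH$ episodes, and $\mu_h$ denotes their stage-$h$ state-action law.*

*In both cases, $z^1_{h,m},\dots,z^n_{h,m}$ are the stage-$h$ pairs in $\mathcal D_{h,m}$.*

### 2.2 Policy classes and multi-task linear RL

The tasks share known bounded features $\phi_h(z)\in\mathbb R^d$. A function is *linear* if it equals $\langle\phi_h,\theta\rangle$ for some $\theta$. A *linear policy* is the softmax of a linear function, or is greedy for one with uniform tie-breaking.

**Assumption 2** (Bellman closedness). *The function $\mathcal T_{h,m}^\pi Q$ is linear for every linear $Q$ at stage $h+1$ (with $Q=0$ if $h=H$) and for*

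- *(a) every linear policy $\pi$, or*
- *(b) every policy $\pi$.*

**Assumption 3** (Linear MDP). *The functions $r_{h,m}$ and $P_{h,m}V$ are linear for every bounded $V$.*

Assumption 3 implies 2(b), which implies 2(a). Assumption 2(a) includes exact restricted closedness for softmax policies, and also closedness under the Bellman optimality operator.

Let $\mathcal F_h$ be the set of tuples $f=(\langle\phi_h,\theta_m\rangle)_{m\le M}$ bounded by $H-h+1$ whose matrix $(\theta_1,\dots,\theta_M)$ has rank at most $k$. Put $\mathcal F_{H+1}=\{0\}$. Let $\Pi_h$ consist of the tuples of greedy policies for members of $\mathcal F_h$.

**Assumption 4** (Closed low rank class). *If $f\in\mathcal F_{h+1}$ and $\pi\in\Pi_{h+1}$, then $\mathcal T_h^\pi f:=(\mathcal T_{h,m}^{\pi_m}f_m)_m\in\mathcal F_h$.*

This is the evaluation analogue of the assumption of Hu et al. [2021]. It constrains backups, whereas the factorization of Shi and Wu [2022] constrains only true action values. Our multi-task hard instances satisfy both, for linear policies. For $M=k=1$, Assumption 4 follows from 2(a).

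To measure coverage, define

$$\|x\|_{\Sigma_{h,m}^{-1}}=\min\Big\{\|w\|_2:\ \sum_{i=1}^nw_i\phi_h(z^i_{h,m})=x\Big\},$$

with $\min\emptyset=\infty$. This is the inverse Gram norm without a ridge. Let $u_{h,m}(z)$ be $\|\phi_h(z)\|_{\Sigma_{h,m}^{-1}}$ clipped to $[n^{-1/2},1]$, and put

$$c_{h,m}=\mathbb E_{\pi_m^\star}u_{h,m}(z_h),\qquad U=\sum_{h}\sqrt{\sum_mc_{h,m}^2},\qquad \mathrm{Reg}=\sum_m\big(V_m^{\pi_m^\star}-V_m^{\hat\pi_m}\big).$$

An algorithm has *radius* $\beta$ on a class of instances if, on each of them, $\mathrm{Reg}\le\beta U$ with probability at least $0.9$.

Two conventions differ from those of Shi and Wu. First, we omit their unit ridge. If $\|\phi_h\|_2\le1$, our $u$ dominates their norm, so our lower bounds also hold for their coverage. If moreover the Gram matrix dominates the identity, the two agree up to a factor $\sqrt2$ and the floor $n^{-1/2}$.

Second, we bound values, as Xie et al. [2021] do, instead of confining parameters to the unit ball. With features of unit scale, our hard instances have parameters of norm about $\sqrt d$, as tabular MDPs do. We prove no lower bound for the case where features and parameters both lie in the unit ball.

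## 3 Pessimistic algorithms

### 3.1 Local pessimism: value iteration on each task

The first algorithm is the pessimistic value iteration of Jin et al. [2021] with two changes. Its bonus controls one direction at a time, as in Auer [2002]. It also skips states at which the action cannot matter, an idea of Weisz et al. [2023] and Tkachuk et al. [2024].

Under Assumption 3, call every state a *decision state*. Under Assumption 2(b), call $s$ a decision state if $\phi_h(s,\cdot)$ is not constant.

**Algorithm 1:** Local pessimism, run separately on each task.

Set $\hat V_{H+1}=0$ and $\gamma=H\sqrt{2\log(4d|\mathcal A|MHn/\delta)}$. For $h=H,\dots,1$:

1. For each sample in $\mathcal D_h$, let $l>h$ be the first stage at which it is in a decision state, or $H+1$ if there is none. Form $y=r_h+\dots+r_{l-1}+\hat V_l(s_l)$ from its observed rewards.
2. Regress $y$ on $\phi_h(z_h)$ by least squares to obtain $\hat\theta_h$.
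3. If $u_h(z)<1$, let $\hat Q_h(z)$ be $\langle\phi_h(z),\hat\theta_h\rangle-\gamma u_h(z)$, clipped at $\pm(H-h+1)$. Otherwise let $\hat Q_h(z)=-(H-h+1)$.
4. Let $\hat\pi_h$ be greedy for $\hat Q_h$, and set $\hat V_h=\max_a\hat Q_h(\cdot,a)$.

Under Assumption 3 we always have $l=h+1$, so transitions suffice.

### 3.2 Global pessimism: a low rank critic

The second algorithm is the Bellman-consistent pessimism of Xie et al. [2021], with the rank-constrained regression of Hu et al. [2021] and Shi and Wu [2022]. We make no claim that it is computationally efficient.

Write $\|g\|_h^2=\sum_{m,i}g_m(z_{h,m}^i)^2$. Let $\hat g_h(f,\pi)\in\mathcal F_h$ be a least squares fit to the stage-$h$ targets $r+f_m(s',\pi_m)$, pooled over tasks.

**Algorithm 2:** Global pessimism.

1. Set $\alpha=CH\sqrt{k(M+d)\log(2nMdH|\mathcal A|/\delta)}$.
2. For $\pi\in\prod_h\Pi_h$, let $\mathcal V(\pi)$ consist of those $f\in\prod_h\mathcal F_h$ with $\|f_h-\hat g_h(f_{h+1},\pi_{h+1})\|_h\le\alpha$ for all $h$.
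3. Return a $\hat\pi$ that maximizes $\inf_{f\in\mathcal V(\pi)}\sum_mf_{1,m}(s_{1,m},\pi_{1,m})$ to within $1/n$.

## 4 Main result

We begin with the lower bounds. In Theorems 1 and 2, $M=1$, $|\mathcal A|=2$, $d\ge d_0$ and $n\ge4d\log d$. Each theorem gives a prior over MDPs with common states, features, and sampling laws or behavior policy. The learner may know all of these. Probabilities are over the prior, the data and the learner.

**Theorem 1** (Closedness for linear policies). *Suppose that either*

- *(a) the data are transitions and $H=3$, or*
- *(b) the data are trajectories and $2^{H-3}\ge100nH$.*

*There is a prior under which every MDP satisfies Assumption 2(a) and, at every stage,*

- *the logged features span at most four dimensions;*
- *the state-action law of $\pi^\star$ is at most $16\mu_h$;*
- *$\mathbb Ec_h^2\le8/n$.*

*For every algorithm, with probability at least $0.46$,*

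$$\mathrm{Reg}\ge c\sqrt{\frac{d}{nH\log d}}.$$

**Theorem 2** (Closedness for all policies). *Suppose that the data are transitions and $H\ge2$. There is a prior under which every MDP satisfies Assumption 2(b) and $\mathbb Ec_h^2\le8/n$ for all $h$. For every algorithm, with probability at least $0.46$,*

$$\mathrm{Reg}\ge\sqrt{\frac{d^{\,1-1/H}}{40n}}.$$

**Remark:** In both theorems, $U\le60H/\sqrt n$ with probability at least $0.95$, by Markov's inequality. The radius is therefore at least $c\sqrt{d/(H^3\log d)}$ in Theorem 1, and at least $c\sqrt d/H$ in Theorem 2 once $H\ge\log d$. In both, the learner knows how to act optimally except for one binary choice at the first step. Theorem 2 does not bound the density ratio.

**Theorem 3** (Dimension-free cases). *Suppose that Assumption 3 holds, or that Assumption 2(b) holds and the data are trajectories. With probability at least $1-\delta$, Algorithm 1 satisfies*

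$$\mathrm{Reg}\le6\gamma\sum_{h,m}c_{h,m}\le6\gamma\sqrt M\,U.$$

**Remark:** Take $H=3$, two actions, and $\mathbb Ec_h^2=O(1/n)$. To reach a sufficiently small error $\varepsilon$, a linear MDP needs only $\tilde O(1/\varepsilon^2)$ samples. A Bellman closed MDP can need $\Omega(d/(\varepsilon^2\log d))$.

**Theorem 4** (Joint learning). *Under Assumption 4, with either kind of data, Algorithm 2 satisfies $\mathrm{Reg}\le5\alpha U$ with probability at least $1-\delta$.*

Applying Theorem 4 to each task with $M=k=1$ shows that separate learning has radius $\tilde O(H\sqrt{Md})$ under Assumption 2(a). Both radii are optimal. Call an algorithm *separate* if $\hat\pi_m$ uses no data from other tasks.

**Theorem 5** (The benefit of sharing). *Let $d_0\le k\le\min(M,d)$, $n\ge4d\log d$ and $|\mathcal A|=2$. Fix one of these settings:*

- *Assumption 2(a), transitions, and $H=3$;*
- *Assumption 2(a), trajectories, and $2^{H-3}\ge100nMH$;*
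- *Assumption 2(b), transitions, and $H\ge\log d$.*

*On the instances that also satisfy Assumption 4, the radius of any algorithm and the radius of any separate algorithm are, respectively, at least*

$$c\sqrt{\frac{k(M+d)}{H^3\log d}}\qquad\text{and}\qquad c\sqrt{\frac{Md}{H^3\log d}}.$$

The proofs are in the appendix.

## 5 Conclusion and Discussion

In a linear MDP, a well covered feature reveals the mean of any fixed bounded function of the next state, including an uncertainty penalty. Under closedness it reveals only certain averages of the next features. Recovering a value from these averages can cost the full dimension, even when the optimal policy is covered at every step. Tasks with a closed low rank class can share this cost, and Theorems 4 and 5 determine the saving.

Our results concern the multiplier in (1), and do not exclude gains from sharing that improve the coverage term itself. Two questions remain. Under Assumption 2(b) with transitions and fixed $H$, we place the exponent of $d$ in the radius only between $\frac12-\frac1{2H}$ and $\frac12$. We also do not know whether a separation survives when features and parameters both lie in the unit ball.

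## Appendix

We use two elementary facts.

**(F1)** If $X\sim\mathrm{Bin}(n,q)$, then $\mathbb E[1/\max(1,X)]\le2\,\mathbb E[1/(X+1)]\le2/(nq)$.

**(F2)** At each stage there are at most $d$ pairs $z_j$, with linearly independent features, such that every feature is $\sum_jx_j\phi_h(z_j)$ with $|x_j|\le2$. To see this, choose a basis of features whose absolute determinant is at least half the supremum, and apply Cramer's rule. This is a barycentric spanner [Awerbuch and Kleinberg, 2008].

### A Proof of Theorem 1

The first action selects one of two branches. The value of a branch depends on the $\ell_1$ norm of a vector of coin biases, and the data provide only tosses of these coins.

**The last stage.** Let $\mathcal A=\{\pm1\}$ and $D=\lfloor(d-1)/2\rfloor$. Use orthonormal vectors $e_0$ and $e_{b,i}$, for $b=\pm1$ and $i\in[D]$. The hidden biases are $t_{b,i}\in[-\frac12,\frac12]$. Put

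$$\psi(v)=(v+\operatorname{sgn}v)/2,$$

an odd and strictly increasing function on $[-1,1]$.

A stage-$H$ state is $s=(b,i,v,\sigma)$, with $v\in[-1,1]$ and $\sigma=\pm1$. Its features and deterministic rewards are

$$\phi_H(s,a)=a\psi(v)e_0+(a-\sigma)e_{b,i},\qquad r_H=\tfrac13\Big\langle\phi_H,\ e_0+\sum_{b,i}\psi(t_{b,i})e_{b,i}\Big\rangle\in[-1,1].$$

The optimal action is $\operatorname{sgn}(\psi(v)+\psi(t_{b,i}))=\operatorname{sgn}(v+t_{b,i})$.

For each $b$, define three laws on these states. In each, $(i,v)$ is uniform.

- Under $\nu_b$, the sign $\sigma$ has conditional mean $t_{b,i}$ given $(i,v)$.
- Under $\nu_b^+$, we set $\sigma=\operatorname{sgn}(v+t_{b,i})$.
- The third law is $\nu_b^-=(4\nu_b-\nu_b^+)/3$.

The last is a probability law because $\nu_b^+\le4\nu_b$. Under $\nu_b^+$, the mean of $\sigma$ given $i$ is $t_{b,i}$. Hence all three laws have the same marginal for $(i,v)$ and the same marginal for $(i,\sigma)$.

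**The earlier stages.** Let $L=100n^2H^4$, and let $G\subset[4L]$ be a hidden set of size $L$. Call $G$ and its complement the two *classes*. For $2\le h\le H-1$, a state is $(b,x)$ with a label $x\in[4L]$. Its feature is the one-hot encoding of $(b,a)$, and its reward is $(a-1)/2$. The dynamics are as follows.

- At the initial state, the feature is the one-hot encoding of the action and the reward is zero. Action $b$ leads to $(b,x)$ with $x$ uniform on $G$.
- For $2\le h\le H-2$, the branch $b$ is kept. Action $+1$ draws a new label uniformly from the current class. Action $-1$ draws it uniformly from $[4L]$.
- At stage $H-1$, the next state has law $\nu_b^+$ if $x\in G$, and $\nu_b^-$ otherwise.

In case (a), $\mu_1$ and $\mu_2$ are uniform, and $\mu_3$ draws a uniform state and takes $a=\sigma$. In case (b), the behavior policy is uniform before stage $H$ and takes $a=\sigma$ at stage $H$. The logged final feature is always $\sigma\psi(v)e_0$, and the logged final reward is a known function of the state.

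**Closedness.** Before stage $H$, linear functions and linear policies ignore the label. Their backups therefore depend only on $(b,a)$ and are linear.

At stage $H$, write $\phi_H=-\sigma e_{b,i}+a\xi$ with $\xi=\psi(v)e_0+e_{b,i}$. The first term does not depend on the action, so a linear policy depends on the state only through $\xi$. For $Q=\langle\phi_H,\theta\rangle$,

$$Q(s,\pi)=-\sigma\theta_{b,i}+\mathbb E_\pi[a\mid\xi]\,\langle\xi,\theta\rangle .$$

For fixed $b$, this is a function of $(i,\sigma)$ plus a function of $(i,v)$. It has the same mean under $\nu_b^+$ and $\nu_b^-$. Its backup thus ignores the label and is linear, which proves Assumption 2(a).

**Values and coverage.** By closedness, optimal values ignore the label. The optimal policy therefore plays $+1$ at all middle stages and stays in $G$. Its final state has law $\nu_b^+$, under which the optimal action is $\sigma$ almost surely. The optimal value of branch $b$ is

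$$\frac1{3D}\sum_ig(t_{b,i}),\qquad g(t)=\frac12\int_{-1}^1\psi(v)\operatorname{sgn}(v+t)\,dv=\frac34-\frac{|t|}2-\frac{t^2}4.\tag{2}$$

The prior below will make one branch strictly better.

At a middle stage, the data select that branch, the class $G$ and the action $+1$ with probability at least $1/16$, and the label is then uniform on $G$. The density ratio is thus at most $16$. At stage 1 it is $2$. At stage $H$ it is at most $4$ in case (a) and $8$ in case (b).

At each stage before $H$, the optimal policy uses a single one-hot feature, which each sample has with probability at least $1/4$. By (F1), $\mathbb Ec_h^2\le8/n$. At stage $H$, all logged and optimal features are multiples of $e_0$ of length between $1/2$ and $1$, so $c_H\le2/\sqrt n$. These coverage bounds hold for any sample size.

**The prior.** We use Lemma 1 of Cai and Low [2011], together with Bernstein's approximation rate for $|x|$. There is a constant $c_0>0$ such that, for each even $K\ge2$, some laws $\rho_0,\rho_1$ on $[-1,1]$ have the same first $K$ moments and satisfy

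$$\mathbb E_{\rho_1}|X|-\mathbb E_{\rho_0}|X|\ge c_0/K.$$

Let $K$ be the least even integer with $2^K\ge200D$. Let $N$ be the number of observed transitions out of stage $H-1$, so $N=n$ in case (a) and $N=nH$ in case (b). Set $\tau^2=DK/(8N)$. Since $n\ge4d\log d$ and $d\ge d_0$, we have $\tau\le1/2$.

Draw $G$ and a sign $b^\star$ uniformly. Draw the $t_{b,i}/\tau$ independently, from $\rho_0$ if $b=b^\star$ and from $\rho_1$ otherwise.

The second moments agree, so by (2) the expected advantage of $b^\star$ is at least $c_0\tau/(6K)$. Its variance is at most $\tau^2/D$. By Chebyshev's inequality, for $d\ge d_0$ the event

$$\mathcal E=\{\text{the advantage of }b^\star\text{ is at least }\Delta\},\qquad\Delta=\frac{c_0\tau}{12K}\ge c\sqrt{\frac d{N\log d}},$$

has probability at least $0.99$. The prior of the theorem is this law conditioned on $\mathcal E$. We first analyze the unconditioned law.

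**Removing the labels.** Generate the data by first generating the classes and all variables other than labels, and then drawing each label uniformly from its class. There are at most $nH^2$ labels, so some two coincide with probability at most $0.01$. Given that none coincide, averaging over $G$ makes them a uniformly random tuple of distinct labels, whatever their classes. Up to total variation $0.01$, the labels are therefore independent of everything else and can be discarded.

In case (a), each stage-2 sample lies in $G$ with probability $1/4$, so its next state has law $\frac14\nu_b^++\frac34\nu_b^-=\nu_b$. In case (b), the same holds for every episode that plays $-1$ at one of the stages $2,\dots,H-2$. All episodes do so, except with probability at most $nH2^{-(H-3)}\le0.01$.

Under either value of $b^\star$, the experiment is thus within total variation $0.02$ of an ideal one. In it, the learner sees $N$ independent uniform cells $(b,i)$, each with a sign of mean $t_{b,i}$. The remaining variables can be simulated from these without knowing the parameters.

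**The ideal experiment.** Consider a cell observed $q$ times. If its bias is $\tau X$, the likelihood ratio against fair signs is $\prod_{j\le q}(1+\tau X\sigma_j)$. Let $T_q$ be the total variation between the mixtures over $X\sim\rho_0$ and $X\sim\rho_1$. Distinct products of fair signs are orthonormal, so Cauchy–Schwarz gives

$$T_q^2\le\frac14\sum_l\binom ql\tau^{2l}\big(\mathbb E_{\rho_1}X^l-\mathbb E_{\rho_0}X^l\big)^2\le\sum_{l>K}\binom ql\tau^{2l}.$$

Here $q\sim\mathrm{Bin}(N,1/(2D))$, so $\mathbb E\binom ql\le(N/(2D))^l/l!$. Therefore

$$\mathbb ET_q^2\le\sum_{l>K}\frac{(K/16)^l}{l!}\le\sum_{l>K}(e/16)^l\le4^{-K}.$$

Given $b^\star$ and the observed cells, the signs in different cells are independent. The two values of $b^\star$ thus give ideal experiments at total variation at most $2D\cdot2^{-K}\le0.01$. The actual experiments are at distance at most $0.05$.

Every test for $b^\star$ consequently errs with probability at least $0.475$. So with at least that probability, the output policy puts mass $1/2$ or more on the first action $-b^\star$. Conditioned on $\mathcal E$, this probability is at least $0.465$, and the regret is then at least $\Delta/2$. ∎

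### B Proof of Theorem 2

**Construction.** Let $\mathcal A=\{\pm1\}$ and $\epsilon^2=d^{1-1/H}/(40n)$. Draw a sign $\zeta$ and vectors $\sigma_2,\dots,\sigma_H\in\{\pm1\}^d$ independently and uniformly. Put $\sigma_1=\epsilon e_1$.

Stage 1 has the initial state $s_1$, with $\phi_1(s_1,a)=ae_1$, and a state $s_0$, with $\phi_1(s_0,a)=e_1$. At stages $h\ge2$, the states are the vectors $x$ with $\|x\|_1\le1$, and $\phi_h(x,a)=x$. The *logged states* are $s_0$ at stage 1 and $\epsilon e_1,\dots,\epsilon e_d$ at later stages. Each $\mu_h$ is uniform over the logged states and both actions.

For $h<H$, write $y=\langle\phi_h(z),\sigma_h\rangle\in[-1,1]$.

- From a logged state, draw $j$ uniformly from $[d]$ and move to $\pm e_j$, with a sign of mean $y\sigma_{h+1,j}$.
- From any other state, move to $y\sigma_{h+1}/d$.

In both cases the mean next feature is $y\sigma_{h+1}/d$. Rewards vanish before stage $H$. The final reward is a sign with mean $\zeta\langle x,\sigma_H\rangle$.

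Actions have no effect after stage 1. For any policy, the backup of $\langle\phi_{h+1},\theta\rangle$ is $\langle\phi_h,\sigma_h\rangle\langle\sigma_{h+1},\theta\rangle/d$. Hence Assumption 2(b) holds. The first action $a$ has value $a\zeta\epsilon$.

**Coverage.** We have $c_1=n^{-1/2}$. At stage $h\ge2$, the optimal policy is at $\zeta\epsilon\sigma_h/d$. If $\epsilon e_i$ is logged $N_i\ge1$ times for each $i$, this feature has squared norm $d^{-2}\sum_i1/N_i$. By (F1),

$$\mathbb Ec_h^2\le de^{-n/d}+2/n\le3/n.$$

The last step uses $n/d\ge4\log d$ and $xe^{-x}\le e^{-x/2}$. This bound does not depend on $\epsilon$.

**The data as a graph.** Form a layered multigraph. It has a source with spin $+1$, layers $h=2,\dots,H$ with spins $\sigma_{h,i}$, and a sink with spin $\zeta$. Each sample selects a uniform edge $e$ between consecutive layers and reports $Y_e=B_eZ_e$. Here $B_e$ is the product of the endpoint spins, and the $Z_e$ are independent signs of mean $\epsilon$. We bound

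$$\Phi=\mathbb E\big[\mathbb E[\zeta\mid\text{data}]^2\big]$$

by the information percolation argument, which we include for completeness.

Replace one observation $Y_e$ by an observation that reveals $B_e$ with probability $\epsilon^2$ and is otherwise blank. We claim that this does not decrease $\Phi$.

Condition on the graph and all other observations, and write $\mathbb E[\zeta\mid B_e]=p+qB_e$. The new observation adds $q^2\epsilon^2\operatorname{Var}B_e$ to the second moment of the posterior mean. The old one adds $q^2\operatorname{Var}\mathbb E[B_e\mid Y_e]$. Since $Y_e$ is binary and $\operatorname{Var}Y_e\ge\operatorname{Var}B_e$,

$$\operatorname{Var}\mathbb E[B_e\mid Y_e]=\frac{\operatorname{Cov}(B_e,Y_e)^2}{\operatorname{Var}Y_e}=\frac{\epsilon^2(\operatorname{Var}B_e)^2}{\operatorname{Var}Y_e}\le\epsilon^2\operatorname{Var}B_e .$$

This proves the claim.

Now replace all observations in turn. If revealed edges do not connect the sink to the source, flipping the spins in the sink's component preserves the data. The posterior mean of $\zeta$ is then zero. So $\Phi$ is at most the expected number of revealed self-avoiding paths from source to sink.

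Put $\kappa=n\epsilon^2/d=d^{-1/H}/40$. Between two given vertices in consecutive layers, the expected number of revealed edges is $\kappa$ if one of them is the source or sink, and $\kappa/d$ otherwise. A path with $l\ge H$ edges has at most $2^l$ possible layer sequences, each with at most $d^{l-1}$ vertex sequences. Its edges come from distinct, independent samples. Hence

$$\Phi\le\sum_{l\ge H}2^ld^{l-1}\kappa^2(\kappa/d)^{l-2}=d\sum_{l\ge H}(2\kappa)^l\le2\cdot20^{-H}\le\frac1{200}.$$

Every guess of $\zeta$ errs with probability at least $(1-\sqrt\Phi)/2>0.46$. With at least that probability, the output puts mass $1/2$ or more on the action $-\zeta$ and has regret at least $\epsilon$. ∎

### C Proof of Theorem 3

Fix a task.

**Transitions into decision states are linear.** We claim that $P_hV$ is linear for every bounded $V$ that vanishes outside the decision states. Under Assumption 3 this is immediate.

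Under Assumption 2(b), fix actions $a,a'$ and a coordinate $j$, and let $\Gamma(s)=\langle\phi_{h+1}(s,a)-\phi_{h+1}(s,a'),e_j\rangle$. Consider the policy that plays $a$ with probability $q(s)$ and $a'$ otherwise, and the policy that always plays $a'$. Subtracting their backups of $\langle\phi_{h+1},e_j\rangle$ shows that $P_h[q\Gamma]$ is linear. This extends to all bounded $q$ by linearity.

Taking $q=V\mathbf 1\{|\Gamma|\ge1/l\}/\Gamma$ and letting $l\to\infty$ shows that $P_h[V\mathbf 1\{\Gamma\ne0\}]$ is linear. Finitely many sets $\{\Gamma\neq0\}$ cover the decision states. Splitting $V$ among them proves the claim.

**The regression is well specified.** Set $\tilde V_{H+1}=0$ and $W_h=r_h+P_h\tilde V_{h+1}$. Let $\tilde Q_h$ equal $\hat Q_h$ at decision states and $W_h$ elsewhere, and put $\tilde V_h=\max_a\tilde Q_h(\cdot,a)$.

Each $W_h$ is linear, by backward induction. Indeed, if $W_{h+1}$ is linear, it does not depend on the action outside the decision states. So, for a fixed action $a_0$, the difference $\tilde V_{h+1}-W_{h+1}(\cdot,a_0)$ vanishes there. The claim handles this difference, and closedness handles $W_{h+1}(\cdot,a_0)$.

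The same induction shows that, given the datasets of later stages, the target $y$ has conditional mean $W_h(z_h)$. Both are bounded by $H-h+1$.

**The confidence intervals rarely fail.** Let $\mathcal B_h$ be the set of pairs $z$ at decision states with $u_h(z)<1$ and $|\langle\phi_h(z),\hat\theta_h\rangle-W_h(z)|>\gamma u_h(z)$.

Condition on the later datasets and the stage-$h$ design. For fixed $z$ with $u_h(z)<1$, the prediction error is a sum of independent centered targets, with weights of norm at most $u_h(z)$. Hoeffding's inequality gives $\Pr(z\in\mathcal B_h)\le2e^{-\gamma^2/(2H^2)}$.

For any set $E$ of decision states, the claim and (F2) give $P_{h-1}(E|z)\le2\sum_jP_{h-1}(E|z_j)$. Take the product of the right side with counting measure on $\mathcal A$, using the initial state instead if $h=1$. This gives a fixed measure $\omega_h$ of mass at most $2d|\mathcal A|$ that dominates every policy's state-action law on the decision states.

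By Fubini's theorem, $\mathbb E\omega_h(\mathcal B_h)\le\delta/(MHn)$. By Markov's inequality, with probability at least $1-\delta$ we have $\omega_h(\mathcal B_h)\le1/n$ for all stages and tasks.

**Regret.** Let $\iota_h=W_h-\tilde Q_h$. Then $|\iota_h|\le2H$ everywhere, and $0\le\iota_h\le2\gamma u_h$ outside $\mathcal B_h$. The policy $\hat\pi$ is greedy for $\tilde Q$, so telescoping gives

$$V^{\pi^\star}-V^{\hat\pi}\le\sum_h\big(\mathbb E_{\pi^\star}\iota_h-\mathbb E_{\hat\pi}\iota_h\big)\le\sum_h\Big(2\gamma c_h+\frac{4H}n\Big)\le6\gamma\sum_hc_h.$$

The last step uses $c_h\ge n^{-1/2}$ and $\gamma\ge H$. Summing over tasks and applying Cauchy–Schwarz completes the proof. ∎

### D Proof of Theorem 4

**Uniform regression error.** We show that, with probability at least $1-\delta$,

$$\|\hat g_h(f,\pi)-\mathcal T_h^\pi f\|_h\le\alpha\quad\text{for all }h,\ f\in\mathcal F_{h+1},\ \pi\in\Pi_{h+1}.\tag{3}$$

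Fix $h$ and condition on its $N=nM$ design points. Let $y_i(f,\pi)\in[-H,H]$ be the targets. Their means are the values of $\mathcal T_h^\pi f\in\mathcal F_h$. The basic inequality for least squares bounds the left side of (3) by $\max(1,2Z)$, where

$$Z=\sup_{f,\pi,v}\sum_iv_i\big(y_i(f,\pi)-\mathbb Ey_i(f,\pi)\big).$$

Here $v$ ranges over the vectors $(g-g')/\max(1,\|g-g'\|_h)$, for $g,g'\in\mathcal F_h$, evaluated on the design.

By symmetrization, for $\lambda>0$ and independent fair signs $\eta_i$,

$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(2\lambda\sup_{f,\pi,v}\sum_i\eta_iv_iy_i(f,\pi)\Big).$$

Given the sample, the vectors $(v_iy_i)_i$ have Euclidean norm at most $H$. We cover them using two counts.

- In the coordinates of (F2), features have entries of size at most $2$ and parameters have entries of size at most $H$. Factor a rank-$k$ parameter matrix with an orthonormal left factor, and round both factors. This gives sup-norm nets of $\mathcal F_h$ and $\mathcal F_{h+1}$ with radius $1/(3NH)$ and log-size at most $Ck(M+d)\log(2NdH)$.
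- On the observed next states, a member of $\Pi_{h+1}$ is determined by the signs of at most $N|\mathcal A|^2$ quadratics in the $k(M+d)$ entries of the factors. Any $q$ real quadratics in $p$ variables have at most $(Cq)^p$ sign patterns, zeros included [Pollack and Roy, 1993].

The map $x\mapsto x/\max(1,\|x\|_2)$ is 1-Lipschitz. These counts therefore give an $\ell_1$ net of radius $1$ for the vectors $(v_iy_i)_i$, whose size $\mathcal N$ satisfies $\log\mathcal N\le Ck(M+d)\log(2NdH|\mathcal A|)$. Thus $\mathbb Ee^{\lambda Z}\le\mathcal Ne^{2\lambda+2\lambda^2H^2}$. A Chernoff bound and a union bound over $h$ prove (3).

**Regret.** By Assumption 4 and backward induction, $\pi^\star\in\prod_h\Pi_h$, and $Q^\pi\in\prod_h\mathcal F_h$ for every $\pi$ in that class. On the event (3) we have $Q^\pi\in\mathcal V(\pi)$, so the objective of Algorithm 2 never exceeds the true total value. Telescoping along $\pi^\star$ gives

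$$\mathrm{Reg}\le\frac1n+\sup_{f\in\mathcal V(\pi^\star)}\sum_{h,m}\mathbb E_{\pi_m^\star}e_{h,m},\qquad e_h=\mathcal T_h^{\pi^\star}f_{h+1}-f_h.$$

Let $b_{h,m}^2=\sum_ie_{h,m}(z_{h,m}^i)^2$. By (3), $\sum_mb_{h,m}^2\le4\alpha^2$. Each $e_{h,m}$ is linear and bounded by $2H$, so $|e_{h,m}|\le(2H+b_{h,m})u_{h,m}$ pointwise. Cauchy–Schwarz over tasks yields

$$\mathrm{Reg}\le\frac1n+(2H\sqrt M+2\alpha)U\le5\alpha U.\qquad∎$$

### E Proof of Theorem 5

Let $\mathsf P(d',n')$ be the prior of Theorem 1 or 2 for the chosen setting, built for dimension $d'\le d$ and $n'$ samples per stage, where $n\le n'\le nM$. Pad its features with zeros. Under this prior, any learner with at most $n'$ samples per stage has regret at least

$$\varepsilon(d',n')=c\sqrt{\frac{d'}{n'H\log d}}$$

with probability at least $0.46$. By Appendices A and B, the bound $\mathbb Ec_h^2\le8/n$ also holds when only $n$ samples are drawn.

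We form $M$ tasks in three ways.

1. All tasks equal one draw from $\mathsf P(d,n)$.
2. The tasks form $k$ groups of size at most $\lceil M/k\rceil$. Each group shares an independent draw from $\mathsf P(d,n\lceil M/k\rceil)$.
3. The tasks are independent draws from $\mathsf P(k,n)$.

In each case, all backups at a given stage have parameters in one subspace of dimension at most $k$, so Assumption 4 holds. In case 3, the features use only $k$ coordinates. In cases 1 and 2, there are at most $k$ distinct MDPs. For the MDPs of Appendix A, the final backup is the reward, and earlier stages use at most four coordinates. For those of Appendix B, every backup has a parameter proportional to $\sigma_h$.

Use case 1 against separate algorithms, and cases 2 and 3 against arbitrary ones. Each $\hat\pi_m$ then depends on at most $n'$ samples per stage from its own MDP, together with independent randomness. So each task has regret at least $\varepsilon(d',n')$ with probability at least $0.46$.

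It follows that at least $M/5$ tasks have this regret with probability at least $(0.46-0.2)/0.8>0.3$. Also $\mathbb EU\le H\sqrt{8M/n}$, so $U\le60H\sqrt{M/n}$ with probability at least $0.95$. Hence, on some instance and with probability at least $1/4$,

$$\frac{\mathrm{Reg}}U\ge\frac{\sqrt{Mn}\;\varepsilon(d',n')}{300H}.$$

In the three cases, the right side is at least $c/\sqrt{H^3\log d}$ times $\sqrt{Md}$, $\sqrt{kd}$ and $\sqrt{kM}$, respectively. The first gives the bound for separate algorithms. The larger of the other two gives the bound for all algorithms. ∎
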